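# Testing Plausible Deniability Is Nearly Optimal for Private Seed-Based Data Synthesis

Claude

*Autonomous unpublished manuscript*

## Abstract

A seed-based synthesizer turns real records into synthetic ones by passing them through a generative model. Bindschaedler, Shokri and Gunter showed that one such record can be released with differential privacy if it first passes a randomized test of *plausible deniability*. Their analysis leaves open how much real data a whole synthetic dataset requires, and whether another private mechanism could reproduce the same model from far less.

We answer both questions, up to logarithmic factors, for every public single-seed model on finite record universes. The goal is to turn $n$ i.i.d. real records, from an arbitrary distribution, into $m$ synthetic records whose joint law is within total variation $\alpha$ of the model's own output. We define an explicit *deniability index* $\kappa$ of the model. For $\varepsilon\le1$, $\alpha\le 1/60$, $n\ge1/\varepsilon$ and $\delta\le\alpha/n$, every $(\varepsilon,\delta)$-differentially private mechanism needs $n=\Omega(\kappa/\varepsilon)$. A generate-and-test mechanism, not computationally efficient in general, succeeds with $n=m+O(\kappa\log(1/\delta)\log\log(m/\alpha)/\varepsilon)$. The two bounds evaluate $\kappa$ at errors that differ by a universal constant factor. For one record we achieve $\delta=0$ and the gap shrinks to $\log\log(1/\alpha)$. We prove that this last factor is unavoidable for some models.

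## 1. Introduction

Data holders often have a generative model that they trust to produce useful records, and would like to publish its output safely. Bindschaedler, Shokri and Gunter [2] proposed to leave such a model untouched and to screen what it produces. A real record serves as the *seed* of a candidate, and the candidate is released only if many other real records could have produced it. They proved that a randomized version of this test is differentially private for a single released record, and left better composition as future work.

This approach invites a basic question. Plausible deniability is one sufficient condition for privacy, and discarding candidates is one way to enforce it. A mechanism could instead fit a noisy model or exploit special structure in the likelihoods. When a model fails the test, is the test too crude, or can no private mechanism reproduce that model?

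Work on private sampling determines the cost of privacy for particular families, such as finite alphabets, product distributions and Gaussians [20, 16, 7, 22]. Each family has required its own argument, and these results do not say how to read the cost off an arbitrary model.

In this paper, we show that a test of plausible deniability is nearly optimal among *all* differentially private mechanisms, separately for *every* model. We consider public single-seed models on finite universes, and mechanisms that must be accurate for every distribution of the real records. Two quantities govern the answer. The first is the probability that a candidate fails a weighted form of plausible deniability. The second measures how visible a small group of identical seeds is, and matters only when many records are released. Together they define an index $\kappa(m,\alpha)$.

Let $\varepsilon\le1$ and $\alpha\le1/60$. To release $m$ records with joint error $\alpha$,

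$$
n\ \gtrsim\ \frac{\kappa(m,28\alpha)}{\varepsilon}\quad\text{is necessary, and}\quad n-m\ \gtrsim\ \frac{\kappa(m,\alpha/77)}{\varepsilon}\,\ln\frac1\delta\,\ln\ln\frac m\alpha\quad\text{is sufficient.}
$$

The lower bound assumes $n\ge1/\varepsilon$ and $\delta\le\alpha/n$. The upper bound assumes $0<\delta\le1/e$. The hidden constants do not depend on the model or on the sizes of the universes. The additive $m$ is the number of seeds that the model consumes without any privacy.

For a single record, $\delta=0$ is achievable and the factor $\ln(1/\delta)$ disappears. The remaining factor $\ln\ln(1/\alpha)$ is the exact worst-case gap between weighted plausible deniability and pure differential privacy.

**Contributions.** We prove that weighted plausible deniability is necessary for accurate private synthesis in this setting. We give a generate-and-test mechanism that protects an entire synthetic dataset and matches the lower bound up to the terms above. We settle the worst-case gap for one record. Finally, we evaluate the index for three kinds of models. For example, if a model passes each of $d$ attributes through a fixed channel of Shannon capacity $\mathsf C$, then one private record of fixed small error costs $e^{d\mathsf C+O(\sqrt d)}/\varepsilon$ real records.

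## 2. Plausible Deniability

In this section, we define the criterion and the mechanism. We then state how they relate to differential privacy.

Let $X$ and $Y$ be finite sets of real and synthetic records. A generative model $\mathcal M$ assigns to each seed $x\in X$ a distribution $p_x$ on $Y$. The model is public. For a distribution $\mu$ on $X$, write $P_\mu=\sum_x\mu(x)p_x$. A dataset used as a subscript stands for its empirical distribution, so $P_D=\frac1n\sum_i p_{x_i}$ for $D=(x_1,\dots,x_n)$.

Sums without an index run over $y\in Y$. We write $(z)_+=\max\{z,0\}$, use $\mathrm{TV}$ for total variation distance, and set $H^2(a,b)=\sum(\sqrt a-\sqrt b)^2$.

**Definition 1 (Weighted Plausible Deniability).** Let $K\ge1$. A record $y$ generated from the seed $x$ is *$K$-deniable* with respect to $\mu$ if $p_x(y)\le K\,P_\mu(y)$.

On a dataset, the condition reads $\sum_i p_{x_i}(y)/p_x(y)\ge n/K$. It asks for $n/K$ plausible seeds, each counted in proportion to its likelihood. The $(k,\gamma)$-criterion of [2] asks for $k$ seeds whose likelihoods agree within a factor $\gamma$, and so implies ours with $K=\gamma n/k$. The converse fails, because ours lets many unlikely seeds add up. Our necessity results concern the weighted criterion.

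**Definition 2 (Deniability Index).** The *failure rate* and the *group signal* of $\mathcal M$ are

$$
r(K)=\sup_\mu\ \Pr_{x\sim\mu,\ y\sim p_x}\{p_x(y)>K P_\mu(y)\},\qquad
h(K)=\max_{x,x'}H^2\Big(p_{x'},\ \big(1-\tfrac1K\big)p_{x'}+\tfrac1Kp_x\Big).
$$

Its *deniability index* is

$$
\kappa(m,\alpha)=\inf\{K\ge1:\ m\,r(K)\le\alpha\ \text{ and }\ m\,h(K)\le1\}.
$$

Both $r$ and $h$ are nonincreasing, the latter by convexity of $H^2$. We have $h(K)\le2/K$. We also have $r(K)\le|X|/K$, since a seed can fail only if $\mu(x)<1/K$. Thus the index is finite for $\alpha>0$. For $m=1$, the condition on $h$ holds as soon as $K\ge2$.

Our test uses an envelope that bounds the likelihoods of most seeds and changes slowly with the data.

**Lemma 1 (Envelope).** *Let $K\ge1$, $0<\beta\le1/200$ and $r(K)\le\beta$. Set $W=128\ln^2(1/\beta)$. There are functions $U_\mu:Y\to[0,\infty)$ such that, for all $\mu,\mu'$:*

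- (E1) $U_\mu\le e^{4K\,\mathrm{TV}(\mu,\mu')}\,U_{\mu'}$ *pointwise;*
- (E2) $\mathbb E_{x\sim\mu}\sum(p_x-KU_\mu)_+\le17\beta$;
- (E3) $\sum(U_\mu/W-P_\mu)_+\le5\beta$.

The proof is in Appendix B. Fix such an envelope. Define the *floor* $f_D=U_D/(8W)$ and the rate $\lambda=8K\ln(64W)$.

**Mechanism 1 ($\mathcal F$).** Given a dataset $D$, do the following $m$ times.

1. Let $\varphi=\sum(f_D-P_D)_+$. With probability $\varphi/(1+\varphi)$, draw a *filler* record $y$ from $(f_D-P_D)_+/\varphi$ and go to step 4.
2. Sample a uniform seed $x$ from $D$ and a candidate $y\sim p_x$.
3. Invoke the privacy test on $(D,y)$. If it fails, return to step 1.
4. Release $y$. Delete one record $x_i$ of $D$, chosen with probability proportional to $p_{x_i}(y)$, or uniformly if all these values are zero.

Only the $m$ released records are output. By (E3), a filler is drawn with probability at most $5\beta$ per trial.

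**Privacy Test 1 (Trimming test).** Given a dataset $D$ of current size $n$ and a candidate $y$:

1. Sort the likelihoods $p_{x_i}(y)$ as $v_1\ge\dots\ge v_n$.
2. Compute
$$
Q_D(y)=\min_{0\le j\le n}\ e^{\lambda j/n}\max\Big\{f_D(y),\ \frac1n\sum_{i>j}v_i\Big\}.
$$
3. Return pass with probability $\min\{1,Q_D(y)/P_D(y)\}$.

The test asks how much probability $y$ would keep if its $j$ most likely seeds were withdrawn. A candidate that keeps at least a fraction $e^{-\lambda j/n}$ for every $j$ always passes.

### 2.1 Relationship with Differential Privacy

Two datasets of the same size are *neighbors* if they differ in at most one record.

**Definition 3 (Differential Privacy [11]).** A mechanism $F$ is $(\varepsilon,\delta)$-differentially private if $\Pr\{F(D)\in E\}\le e^\varepsilon\Pr\{F(D')\in E\}+\delta$ for all neighbors $D,D'$ and all events $E$.

**Definition 4 (Error).** Let $F$ map $n$ real records to $m$ synthetic records, and let $F(\mu^n)$ be its output law on $n$ i.i.d. records from $\mu$. The *error* of $F$ is $\sup_\mu\mathrm{TV}(F(\mu^n),P_\mu^{\otimes m})$.

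Privacy must hold for all datasets. Independence of the records is used only to measure error. Below, $C$ denotes a universal constant, and $0<\varepsilon\le1$.

**Theorem 1 (Privacy and Accuracy of $\mathcal F$).** *Let $K\ge1$, $0<\beta\le1/200$ and $r(K)\le\beta$.*

*(a) If $m=1$ and $n\ge CK\ln\ln(1/\beta)/\varepsilon$, then $\mathcal F$ is $(\varepsilon,0)$-differentially private and has error at most $77\beta$.*

*(b) Let $0<\delta\le1/e$, $m\beta\le1$ and $m\,h(K)\le\ln(1/\delta)$. If*
$$
n\ge m+\frac{CK}{\varepsilon}\,\ln\frac1\delta\,\ln\ln\frac1\beta,
$$
*then $\mathcal F$ is $(\varepsilon,\delta)$-differentially private and has error at most $77m\beta$.*

The proof is in Appendix C. The intuition has three parts.

First, trimming limits the rate at which added records can raise the probability of $y$. That probability has to start from the floor, so we pay the logarithm of the ratio between envelope and floor.

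Second, a fixed floor gives only the ratio $1/\beta$. We instead predict the envelope from a sample of about $K/\ln(1/\beta)$ records. Such a small sample changes slowly with the data, yet deniability forces the prediction to be good up to a factor $O(\ln^2(1/\beta))$.

Third, the deletions in step 4 can be coupled so that neighboring datasets remain neighbors. The privacy losses of the $m$ steps then add up, and the group signal controls their variance.

The next result applies to every mechanism, whether or not it uses seeds or tests.

**Theorem 2 (Necessity of Plausible Deniability).** *Suppose an $(\varepsilon,\delta)$-differentially private mechanism maps $n$ records to $m$ records with error at most $\alpha$, where $\alpha+n\delta\le1/30$. Then $K=100\lceil2\varepsilon n\rceil$ satisfies*
$$
m\,r(K)\le14(\alpha+n\delta)\qquad\text{and}\qquad m\,h(K)\le1 .
$$

The proof is in Appendix D. We draw a population of about $\varepsilon n$ records from a distribution on which deniability fails. A private mechanism reveals little about any one member of this population. An accurate mechanism, however, must reproduce the undeniable outputs, and those identify members.

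**Corollary 1 (Cost of Private Synthesis).** *Let $0<\alpha\le1/60$. For every model and every $m\ge1$:*

*(a) Every $(\varepsilon,\delta)$-differentially private mechanism with error at most $\alpha$, $n\ge1/\varepsilon$ and $\delta\le\alpha/n$ has $n\ge\kappa(m,28\alpha)/(300\varepsilon)$.*

*(b) For $0<\delta\le1/e$, error $\alpha$ is achievable whenever $n\ge m+C\kappa(m,\alpha/77)\ln(1/\delta)\ln\ln(m/\alpha)/\varepsilon$.*

*(c) For $m=1$, error $\alpha$ is achievable with $\delta=0$ whenever $n\ge C\kappa(1,\alpha/77)\ln\ln(1/\alpha)/\varepsilon$.*

Part (a) is Theorem 2, since $\lceil2\varepsilon n\rceil\le3\varepsilon n$. Parts (b) and (c) are Theorem 1 with $\beta=\alpha/(77m)$ and $K=2\kappa(m,\alpha/77)$.

The double logarithm in (c) cannot be removed, even if the constant $77$ is replaced by any larger one.

**Theorem 3 (Tightness for One Record).** *For every integer $B\ge1$ there are models, with parameters $K\ge2$ and arbitrarily small $\beta>0$, such that $r(K)\le\beta$ and the following holds. Every $(\varepsilon,\delta)$-differentially private mechanism with $m=1$, $n\delta\le\beta^2$ and error at most $B\beta$ has*
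$$
n>\frac{K\ln\ln(1/\beta)}{800B\,\varepsilon}.
$$

The construction is in Appendix E.

## 3. Generative Models

In this section, we evaluate the index for three kinds of models.

**Proposition 1.**

*(a) (Copying.) Suppose $X$ splits into $v\ge2$ classes, seeds in one class have the same output law, and different classes have disjoint supports. Then $\kappa(m,\alpha)=m(v-1)/\alpha$ for $0<\alpha<1/2$.*

*(b) (Smoothing.) Fix a model whose laws $p_x$ have a common support, with $\chi^2=\max_{x,x'}\sum(p_x-p_{x'})^2/p_{x'}>0$. Then $\kappa(m,\alpha)=(\frac12+o(1))\sqrt{m\chi^2}$ as $m\to\infty$.*

*(c) (Independent attributes.) Suppose the model applies a fixed finite channel of capacity $\mathsf C$ nats independently to each of $d$ attributes. For fixed $m$ and $0<\alpha<1$, $\ln\kappa(m,\alpha)=d\mathsf C+O(\sqrt d)$.*

The proof is in Appendix F.

Case (a) includes the Bayesian network model of [2] with a fixed set of copied attributes, where $v$ is the number of their joint values. Under the assumptions of Corollary 1(a), every private mechanism needs $\Omega(mv/(\alpha\varepsilon))$ records to reproduce it.

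Case (b) behaves very differently. For fixed $\alpha,\varepsilon,\delta$, only $O(\sqrt m\ln\ln m)$ records are needed beyond the $m$ seeds. The private dataset can therefore be almost as large as the real one.

Case (c) gives capacity a meaning in terms of privacy. To first order, each bit of capacity doubles the amount of real data required.

## 4. Related Work

The generate-and-test framework and its privacy guarantee for one record are due to Bindschaedler, Shokri and Gunter [2]. They prove no lower bound for other mechanisms. We keep their architecture, replace the test, and add rare filler records.

Raskhodnikova, Sivakumar, Smith and Swanberg [20] introduced private sampling and showed that one sample from an alphabet of size $v$ costs $\Theta(v/(\alpha\varepsilon))$ records. Sharp constants are studied in [10]. This is the identity model in our setting. For $m$ samples, Cheu and Nayak [7] prove the bounds $\Omega(\sqrt m\,v/(\alpha\varepsilon))$ and $O(mv\log(1/\delta)/(\alpha\varepsilon^2))$. They also require the outputs to be exactly independent. For $\delta\le\alpha/n$, our lower bound replaces $\sqrt m$ by $m$ without that requirement.

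Gaussian sampling is treated in [16, 22], and Afzali et al. [1] construct private samplers for every learnable class. In those works the mechanism sees samples from the target distribution. Here it sees the seeds.

The closest general algorithms come from private text generation. Hot PATE [9] releases a token from an ensemble with approximate privacy. It preserves a constant fraction of the probability supported by order $\log(1/\delta)/\varepsilon$ teachers. Flemings et al. [14] mix the ensemble with a public model, which plays a role similar to our floor. Neither gives a lower bound for each model. General equivalences between privacy and stability notions [5, 3] hold up to polynomial factors and do not give a formula for a specified model.

Our proofs adapt several known ideas:

- The ratio $p_x/P_\mu$ is the exponential of the information density, whose tails govern channel resolvability [17].
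- Privacy Test 1 is a Lipschitz extension of a log-probability, in the spirit of [4].
- Predicting an envelope from a small sample was suggested by the container method [19].
- Analyzing sampling without replacement one step at a time is related to the analyses of shuffling [12] and random allocation [13].
- Theorem 2 is a tracing argument [6], and Theorem 3 uses a random two-source extractor [8].

## 5. Discussion

The characterization is a worst-case statement over distributions of seeds. A mechanism that must be accurate only on a restricted family may need fewer records. Joint total variation is also a demanding measure of error, and discarding a constant fraction of the candidates may be much cheaper.

The upper and lower bounds use different constant multiples of $\alpha$, and the index can change abruptly between them. For $m>1$, we have not determined the best dependence on $\delta$.

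The envelope comes from a minimax argument, and we do not claim that it can be computed efficiently. There is a simpler alternative. The single distribution $q$ of Lemma 6 satisfies (E1)–(E3) with $W=1/\beta$. With this choice, the same proof gives Theorem 1 with $\ln(1/\beta)$ in place of $\ln\ln(1/\beta)$. Given $q$, a test then takes $n$ likelihood evaluations and a sort. In either version, the running time and the number of failed trials must stay hidden.

## 6. Conclusions

We have determined, up to logarithmic factors and constant changes in error, how many records private synthesis needs in addition to using one seed per output. The result covers every public single-seed model on finite universes, with accuracy required for all distributions of seeds. In this setting, weighted plausible deniability is necessary, and testing it is nearly optimal.

## Appendix A. Tools from Differential Privacy

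We prove two standard facts in the form that we need. The first is a version of a lemma of Karwa and Vadhan [18].

**Lemma 2.** *Let $F$ be $(\varepsilon,\delta)$-differentially private on $n$ records, with $\varepsilon\le1$. If $\mathrm{TV}(\mu,\mu')\le t$, then for every event $E$,*
$$
\Pr\{F(\mu^n)\in E\}\le e^{2\varepsilon nt}\big(\Pr\{F(\mu'^n)\in E\}+nt\delta\big).
$$

*Proof.* Switch the records from $\mu'$ to $\mu$ one at a time. Let $\phi(x)$ be the probability of $E$ when the record being switched equals $x$. Privacy gives $\max\phi-\min\phi\le2\varepsilon\min\phi+\delta$. So the switch raises the current probability $a$ by at most $t(2\varepsilon a+\delta)$. Iterate $n$ times. ∎

**Lemma 3.** *Let the distributions $a,a'$ have the same support, and suppose that $\xi=\ln(a/a')$ satisfies $|\xi|\le b$ there, with $0<b\le1$. Then $\mathbb E_a\,e^{\xi/b}\le\exp(18H^2(a,a')/b^2)$.*

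*Proof.* We use $e^z\le1+z+z^2$ for $|z|\le1$. Since $\mathbb E e^{-\xi}=1$, we get $\mathbb E\xi\le\mathbb E\xi^2$. Also $H^2=\mathbb E(1-e^{-\xi/2})^2\ge\mathbb E\xi^2/9$. Hence $\mathbb Ee^{\xi/b}\le1+2\mathbb E\xi^2/b^2\le1+18H^2/b^2$. ∎

## Appendix B. Proof: Existence of the Envelope

In this section, we prove Lemma 1. Put $\ell=\ln(1/\beta)$, $s=\lceil K/\ell\rceil$ and $A=32\ell^2$, so that $W=4A$. Let $\mathcal P$ be the convex hull of the laws $p_x$. The assumption $r(K)\le\beta$ implies

$$
\mathbb E_{x\sim\mu}\sum(p_x-KP_\mu)_+\le\beta\qquad\text{for every }\mu. \tag{1}
$$

The first two lemmas apply the assumption to mixtures in which one component has small weight.

**Lemma 4.** *For all $P,P'\in\mathcal P$, we have $\sum(P/(2K)-P')_+\le\beta$.*

*Proof.* By convexity we may take $P=p_x$ and $P'=p_{x'}$ with $x\ne x'$. Let $\mu$ give weight $1/(2K)$ to $x$ and the rest to $x'$. If $p_{x'}(y)<p_x(y)/(2K)$, then $p_x(y)>KP_\mu(y)$. The sum of $p_x(y)/(2K)$ over these $y$ is therefore at most $r(K)$. ∎

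**Lemma 5.** *For every $\mu$, we have $\mathbb E_{S\sim\mu^s}\sum(P_\mu/A-P_S)_+\le3\beta$.*

*Proof.* Let $Z_S=\{y:P_S(y)<P_\mu(y)/A\}$. The sum is at most $P_\mu(Z_S)/A$. Set $\theta=2K/A$. Call $y$ *heavy* if the seeds with $p_x(y)>\theta P_\mu(y)$ contribute at least half of $P_\mu(y)$.

Fix $S$. Let $\mu'$ be the mixture of $\mu$, with weight $1/A$, and the empirical distribution of $S$. On $Z_S$ we have $KP_{\mu'}<\theta P_\mu$. Since $\mu'\ge\mu/A$, the bound $r(K)\le\beta$ applied to $\mu'$ gives
$$
\frac1A\sum_{y\in Z_S\text{ heavy}}\frac{P_\mu(y)}2\le\beta .
$$
So heavy outputs contribute at most $2\beta$.

Now fix $y$ that is not heavy. For the $i$-th record $x$ of $S$, let $V_i=p_x(y)/(\theta P_\mu(y))$ if this is at most $1$, and let $V_i=0$ otherwise. The $V_i$ are independent, and their sum has mean greater than $s/(2\theta)$. If $y\in Z_S$, the sum is below $s/(4\theta)$, because $A\ge4$. By the Chernoff bound, this has probability at most
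$$
e^{-s/(16\theta)}=e^{-sA/(32K)}\le e^{-\ell}=\beta.
$$
These outputs contribute at most $\beta$ in expectation. ∎

We use the minimax theorem [21] in the following form. For a continuous function on a product of compact convex Euclidean sets, convex in the minimized variable and linear in the maximized one, the minimum and maximum commute.

**Lemma 6.** *There is $q\in\mathcal P$ with $\sum(p_x-Kq)_+\le\beta$ for all $x$. There are also $q_S\in\mathcal P$, for $S\in X^s$, such that for every $\mu$,*
$$
\mathbb E_{(S,x)\sim\mu^{s+1}}\Big[\sum(p_x-Kq_S)_++\sum(q_S/A-P_S)_+\Big]\le4\beta. \tag{2}
$$

*Proof.* The first claim follows from (1) and the minimax theorem.

The left side of (2) is convex in $(q_S)_S$ and linear in the law of $(S,x)$. Let that law range over the convex hull of the laws $\mu^{s+1}$, which is compact. By the minimax theorem, it suffices to achieve (2) on average when $\mu$ is drawn from a known, finitely supported prior.

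Take $q_S=\mathbb E[P_\mu\mid S]$, choosing arbitrarily for samples of probability zero. Given $S$, the seed $x$ has law $\pi_S=\mathbb E[\mu\mid S]$, and $q_S=P_{\pi_S}$. By (1), the first term has mean at most $\beta$. By Jensen's inequality, the second has mean at most $\mathbb E\sum(P_\mu/A-P_S)_+$, which is at most $3\beta$ by Lemma 5. ∎

The envelope is a smoothed median of the predictions $q_S$.

*Proof of Lemma 1.* Put $W_0=\min\{2K,1/\beta\}$. By Lemma 4 and $\sum q=1$,
$$
\sum(q/W_0-P_\mu)_+\le\beta. \tag{3}
$$
Fix $y$ and omit it from the notation. If $q=0$, set $U_\mu=0$. Otherwise let $G_\mu(\theta)=\Pr_{S\sim\mu^s}\{q_S>\theta\}$ and $\psi(z)=\min\{1,(2z-\frac12)_+\}$, and define
$$
U_\mu=\frac q{W_0}\exp\left(\int_{q/W_0}^{q}\psi(G_\mu(\theta))\,\frac{d\theta}\theta\right)\ \in\ [q/W_0,\ q].
$$

For (E1), note that $|G_\mu-G_{\mu'}|\le s\,\mathrm{TV}(\mu,\mu')$ and that $\psi$ is $2$-Lipschitz. Thus $\ln U_\mu$ changes by at most $2s\ln W_0\cdot\mathrm{TV}(\mu,\mu')$. Finally, $s\ln W_0\le K+\ln(2K)\le2K$.

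For (E2), suppose $U_\mu<q$. Then $G_\mu(U_\mu)\le3/4$. Otherwise, as $G_\mu$ is nonincreasing and right-continuous, $\psi(G_\mu)$ would equal $1$ up to a point beyond $U_\mu$, contradicting the definition of $U_\mu$. So $q_S\le U_\mu$ with probability at least $1/4$. Whether or not $U_\mu=q$, we obtain
$$
(p_x-KU_\mu)_+\le(p_x-Kq)_++4\,\mathbb E_S(p_x-Kq_S)_+ .
$$
Sum over $y$, average over $x$, and apply Lemma 6.

For (E3), Markov's inequality gives $\psi(G_\mu(\theta))=0$ for $\theta>4\,\mathbb E q_S$. Hence $U_\mu/W\le\max\{q/W_0,\ \mathbb Eq_S/A\}$. Since $\mathbb EP_S=P_\mu$, Jensen's inequality gives
$$
(U_\mu/W-P_\mu)_+\le(q/W_0-P_\mu)_++\mathbb E_S(q_S/A-P_S)_+ .
$$
Sum over $y$ and apply (2) and (3). ∎

## Appendix C. Proof: Privacy and Accuracy of the Mechanism

In this section, we prove Theorem 1. If $f_D(y)>P_D(y)$, then $Q_D(y)=f_D(y)$. Otherwise $Q_D(y)\le P_D(y)$. Each trial of Mechanism 1 therefore releases $y$ with probability $Q_D(y)/(1+\varphi)$, and the next released record has law $\hat Q_D=Q_D/\sum Q_D$.

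The following lemma is the core of the proof.

**Lemma 7.** *Let $D,D'$ be neighbors of size $n\ge4\lambda$, and put $\eta=\lambda/n$. Then:*

*(a) $\mathrm{TV}(\hat Q_D,P_D)\le77\beta$;*

*(b) $\hat Q_{D'}\le e^{4\eta}\hat Q_D$ pointwise;*

*(c) $H^2(\hat Q_D,\hat Q_{D'})\le5600\,\eta^2(\beta+h(K))$.*

*Proof.* Let the datasets hold $x$ and $x'$ at position $i$ and agree elsewhere. For a set $T$ of positions, write $P_D^T=\frac1n\sum_{j\notin T}p_{x_j}$. At each $y$,
$$
Q_D=\min_T\ e^{\eta|T|}\max\{f_D,P_D^T\}. \tag{4}
$$

*Step 1: pointwise stability.* We have $P_{D'}^{T\cup\{i\}}\le P_D^T$. By (E1), $f_{D'}\le e^{4K/n}f_D\le e^\eta f_D$. Using $T\cup\{i\}$ for $D'$, where $T$ is a minimizer for $D$, gives
$$
Q_{D'}\le e^{2\eta}Q_D. \tag{5}
$$
The same holds with the datasets exchanged. Since $\eta\le1/4$, we have $e^{2\eta}<2$ and $|Q_D-Q_{D'}|\le3\eta\,Q_D$.

*Step 2: irregular outputs.* Write $P=P_D$ and $U=U_D$. Put $v=K\min\{P,U\}$ and $\tilde P=\frac1n\sum_j\min\{p_{x_j},v\}$. By (1) and (E2),
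$$
\sum(P-\tilde P)\le18\beta. \tag{6}
$$
Call $y$ *regular* if $P>0$, $U/W\le2P$ and $\tilde P\ge3P/4$ at $y$. At every irregular $y$,
$$
\max\{f_D,P\}\le(U/W-P)_++4(P-\tilde P). \tag{7}
$$
Indeed, if $U/W>2P$, the left side is at most $U/(2W)\le U/W-P$. Otherwise it equals $P$, and either $P=0$ or $P<4(P-\tilde P)$. By (E3) and (6), the right side of (7) sums to at most $77\beta$ over all of $Y$.

*Step 3: regular outputs.* We claim that at a regular $y$,
$$
\tilde P\le Q_D\le P\qquad\text{and}\qquad|Q_D-Q_{D'}|\le\frac{4|p_x-p_{x'}|}n. \tag{8}
$$
Here $f_D\le P/4$ and $f_D/2\le f_{D'}\le P/2$. Taking $T=\emptyset$ gives $Q_D\le P$, and then (5) gives $Q_{D'}\le2P$.

Since $\tilde P>0$, we have $U>0$. Set $z=\max\{1,P/U\}$, so that $v=KP/z$ and $U\ge P/z$. If $|T|>nz/(8K)$, then
$$
e^{\eta|T|}f_D\ge(64W)^z\,\frac{P}{8Wz}\ge8P,
$$
and so $e^{\eta|T|}f_{D'}\ge4P$. Every minimizer $T$ in (4), for either dataset, thus has $|T|\le nz/(8K)$.

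For such a $T$, we have $|T|v/n\le P/8$. We also have $v/n\le P/8$, because $n\ge8K$. It follows that
$$
\min\{P_D^T,P_{D'}^T\}\ge P_D^{T\cup\{i\}}\ge\tilde P-\frac{(|T|+1)v}n\ge\frac P2 .
$$
So neither floor affects the value of (4) at $T$, and $e^{\eta|T|}\le4$. Substituting the minimizer for each dataset into (4) for the other proves the second part of (8).

For the first part, let $T$ be a minimizer for $D$ and put $t=|T|v/(n\tilde P)$. Then $t\le1/6$, and $2t\le8K|T|/(3n)\le\eta|T|$. Hence
$$
Q_D\ge e^{\eta|T|}(1-t)\tilde P\ge e^{\eta|T|-2t}\tilde P\ge\tilde P .
$$

*Step 4: parts (a) and (b).* We always have $Q_D\le\max\{f_D,P\}$. By (7) and (8), $|Q_D-P|$ is therefore bounded by the right side of (7) at every $y$. So $\sum|Q_D-P|\le77\beta$. This gives $\sum Q_D>1/2$, and it proves (a), since normalizing moves $Q_D$ by at most $77\beta$ in $\ell_1$. Part (b) follows from (5) in both directions.

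*Step 5: part (c).* We bound $\sum(Q_D-Q_{D'})^2/Q_D$, taken over the common support. By Steps 1 and 2, irregular outputs contribute at most $9\eta^2\cdot77\beta$.

Put $\Delta=|p_x-p_{x'}|/K$ and $g(a,\Delta)=\Delta^2/(a+\Delta)$, with $g(0,0)=0$. At a regular output, (8) gives $|Q_D-Q_{D'}|\le\eta\Delta$ and $Q_D\ge3P/4$. Together with Step 1, this yields
$$
\frac{(Q_D-Q_{D'})^2}{Q_D}\le3\eta^2\min\{\Delta^2/P,\ \Delta\}\le6\eta^2g(P,\Delta).
$$

For a seed $x_0$, let $\Delta_1=|p_x-p_{x_0}|/K$ and $\Delta_2=|p_{x'}-p_{x_0}|/K$. Since $\Delta\le2\max\{\Delta_1,\Delta_2\}$,
$$
g(p_{x_0},\Delta)\le4g(p_{x_0},\Delta_1)+4g(p_{x_0},\Delta_2).
$$
For all $a,b\ge0$, we have $g(a,|b-a|)\le4(\sqrt b-\sqrt a)^2$. Thus $\sum g(p_{x_0},\Delta)\le32h(K)$. As $g$ is convex in its first argument, $\sum g(P,\Delta)\le32h(K)$ as well. Altogether,
$$
\sum\big(\sqrt{Q_D}-\sqrt{Q_{D'}}\big)^2\le\sum\frac{(Q_D-Q_{D'})^2}{Q_D}\le700\,\eta^2(\beta+h(K)).
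$$

Nonzero Euclidean vectors satisfy $\big\|a/\|a\|-b/\|b\|\big\|\le2\|a-b\|/\|a\|$. Apply this to $\sqrt{Q_D}$ and $\sqrt{Q_{D'}}$, using $\sum Q_D>1/2$, to obtain (c). ∎

The mechanism ignores the order of the records, so we now treat datasets as multisets.

**Lemma 8.** *For neighbors $D,D'$ and any $y$, the deletions in step 4 of Mechanism 1 can be coupled so that the remaining datasets are neighbors.*

*Proof.* Write $D=D_0+x$ and $D'=D_0+x'$, where by symmetry $p_x(y)\ge p_{x'}(y)$. If all likelihoods in $D$ vanish, delete the same uniform position in both datasets.

Otherwise each record of $D_0$ is at least as likely to be deleted from $D'$ as from $D$. Couple the choices so that whenever $D$ loses a record of $D_0$, the dataset $D'$ loses the same one. In the remaining case $D$ loses $x$ and becomes $D_0$. Then $D'$ becomes either $D_0$, or $D_0$ with one record replaced by $x'$. ∎

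*Proof of Theorem 1.* We have $\lambda=O(K\ln\ln(1/\beta))$. For large enough $C$, every dataset from which a record is released has size at least $4\lambda/\varepsilon$, so Lemma 7 applies.

*Accuracy.* Consider the ideal process that uses $P_D$ in place of $\hat Q_D$, with the same deletion rule. By Bayes' rule, each of its steps is equivalent to choosing a uniform remaining record, generating from it, and deleting it. On i.i.d. data its output law is exactly $P_\mu^{\otimes m}$. By Lemma 7(a), the real and ideal processes can be coupled to disagree with probability at most $77m\beta$.

*Privacy.* Part (a) follows from Lemma 7(b). For part (b), put $L=\ln(1/\delta)\ge1$ and $b=4\lambda/(n-m)$. Choose $C$ so that $\varepsilon/b\ge12601L$.

Starting from neighbors $D_1,D_1'$, define two processes on pairs of datasets. At step $t$, the first draws $y_t\sim\hat Q_{D_t}$ and the second draws $y_t\sim\hat Q_{D'_t}$. Both then update the pair by the same coupling from Lemma 8. The released records have law $\mathcal F(D_1)$ in the first process and $\mathcal F(D_1')$ in the second.

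Since the update rules agree, the log-likelihood ratio of the full transcripts is $\sum_t\xi_t$, where $\xi_t=\ln(\hat Q_{D_t}(y_t)/\hat Q_{D'_t}(y_t))$. By Lemmas 3 and 7, in the first process,
$$
\mathbb E\big[e^{\xi_t/b}\mid\text{past}\big]\le e^{6300(\beta+h(K))}.
$$
We have $m(\beta+h(K))\le2L$, so Markov's inequality gives
$$
\Pr\Big\{\sum_t\xi_t>\varepsilon\Big\}\le e^{12600L-\varepsilon/b}\le\delta .
$$
Outside this event the likelihood ratio is at most $e^\varepsilon$. This proves $(\varepsilon,\delta)$-differential privacy. ∎

## Appendix D. Proof: Necessity of Plausible Deniability

In this section, we prove Theorem 2. Let $F$ be the mechanism. Put $u=\lceil2\varepsilon n\rceil$, $K=100u$ and $a=\alpha+n\delta$. By Lemma 2, whenever $\mathrm{TV}(\nu,\nu')\le1/u$,
$$
\Pr\{F(\nu^n)\in E\}\le3\Pr\{F(\nu'^n)\in E\}+3n\delta/u. \tag{9}
$$

*The failure rate.* Fix $\mu$. Define
$$
Y_x=\{y:p_x(y)>KP_\mu(y)\},\qquad s_x=p_x(Y_x),\qquad\varrho=\mathbb E_{x\sim\mu}s_x.
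$$
Note that $P_\mu(Y_x)\le s_x/K$. We may assume $\varrho>0$. It suffices to show that $\min\{m\varrho,1/2\}\le14a$, because $14a<1/2$ and $\mu$ is arbitrary.

Draw $x_1,\dots,x_u$ independently from $\mu$, and let $\nu$ be their empirical distribution. Call $P_\nu^{\otimes m}$ the *ideal* output and $F(\nu^n)$ the *real* output. For every choice of the $x_i$, these are within total variation $\alpha$. Averaged over the $x_i$, each ideal record has law $P_\mu$.

**Case 1: some $x$ has $s_x\ge u\varrho$.** Put $\sigma=s_x/u$ and $t=\min\{m,\lfloor1/\sigma\rfloor\}$. Then $\min\{m\varrho,1/2\}\le t\sigma\le1$. Let $E$ be the event that one of the first $t$ outputs lies in $Y_x$.

The ideal probability of $E$ is at most $ts_x/K=t\sigma/100$. If we replace $x_1$ by $x$, it becomes at least $1-e^{-t\sigma}\ge t\sigma/2$. Averaging (9) gives
$$
t\sigma/2-\alpha\le3(t\sigma/100+\alpha)+3n\delta .
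$$
Hence $t\sigma\le9a$.

**Case 2: every $x$ has $s_x<u\varrho$.** Put $t=\min\{m,\lfloor1/\varrho\rfloor\}$, so that $\min\{m\varrho,1/2\}\le t\varrho\le1$. Say that $x$ is *accused* if one of the first $t$ outputs lies in $Y_x$.

Let $w=\frac tu\sum_is_{x_i}$. Then $\mathbb Ew=t\varrho$ and $\mathbb Ew^2\le2(t\varrho)^2$. By the Cauchy–Schwarz inequality, the ideal probability that some $x_i$ is accused is at least
$$
\mathbb E[1-e^{-w}]\ge\mathbb E\frac w{1+w}\ge\frac{(\mathbb Ew)^2}{\mathbb E[w(1+w)]}\ge\frac{t\varrho}3 .
$$

Let $R$ be the $\mu$-measure of the accused set, which is a function of the output. Its ideal mean is at most $t\varrho/K$. So $R>1/u$ has ideal probability at most $t\varrho/100$. Let $E_i$ be the event that $x_i$ is accused and $R\le1/u$. For the real output, we obtain
$$
\Pr\Big\{\bigcup_iE_i\Big\}\ge\frac{t\varrho}3-\frac{t\varrho}{100}-\alpha,
\qquad
\mathbb E\big[R\,\mathbf 1_{R\le1/u}\big]\le\frac{t\varrho}K+\frac\alpha u .
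$$

Now replace $x_i$ in $\nu$ by a fresh draw from $\mu$, keeping the original $x_i$ in the definition of $E_i$. The real output has the same overall law as before and is independent of $x_i$. So $E_i$ now has probability $\mathbb E[R\,\mathbf 1_{R\le1/u}]$. Apply (9) conditionally on all the drawn records, average, and sum over $i$. This gives
$$
\frac{t\varrho}3-\frac{t\varrho}{100}-\alpha\le3\Big(\frac{t\varrho}{100}+\alpha+n\delta\Big).
$$
Hence $t\varrho\le14a$.

*The group signal.* Suppose $m\,h(K)>1$, and let $x,x'$ attain $h(K)$. Let $\nu'$ be the point mass at $x'$, and let $\nu$ move weight $1/u$ from $x'$ to $x$. The squared Hellinger distance is convex in the moved weight and vanishes at zero. Therefore $H^2(P_\nu,P_{\nu'})\ge100h(K)>100/m$.

Let $E$ be the set where $P_\nu^{\otimes m}\ge P_{\nu'}^{\otimes m}$. Since the minimum of two numbers is at most their geometric mean,
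$$
P_\nu^{\otimes m}(E^c)+P_{\nu'}^{\otimes m}(E)\le\big(1-H^2(P_\nu,P_{\nu'})/2\big)^m\le e^{-50}.
$$
By (9), $1-e^{-50}-\alpha\le3(e^{-50}+\alpha+n\delta)$. This contradicts $a\le1/30$. ∎

## Appendix E. Proof: Tightness for One Record

In this section, we prove Theorem 3. Fix $B$ and let $w$ be a sufficiently large integer. Put $K=100Bw$, $N=16^w$ and $V=\{1,\dots,N\}$.

**Lemma 9.** *There is a matrix $G\in\{0,1\}^{V\times V}$ such that:*

*(i) every $50w\times50w$ submatrix has average entry at least $1/4$;*

*(ii) for every set $I$ of at most $w-1$ elements, at least $4^w$ elements $z\notin I$ satisfy $G(z,x)=G(x,z)=0$ for all $x\in I$.*

*Proof.* Choose the entries independently and uniformly. By Hoeffding's inequality, (i) fails with probability at most $N^{100w}e^{-(50w)^2/8}$. This tends to zero, since $100\ln16<312.5$.

For (ii), it suffices to consider $|I|=w-1$. The number of suitable $z$ is binomial with mean at least $2\cdot4^w$. By the Chernoff bound, (ii) fails with probability at most $N^we^{-4^w/4}$, which also tends to zero. ∎

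*The model.* Let $X=V\cup\{0\}$ and $Y=V\cup\{*\}$. Put $b=1/(4KN)$ and $\sigma=bK^{3/2}$. For $y\in V$, define
$$
p_x(y)=\begin{cases}\sigma&\text{if }x=y,\\ Kb&\text{if }x\in V\setminus\{y\}\text{ and }G(x,y)=1,\\ b&\text{otherwise.}\end{cases}
$$
The remaining mass, which is at least $1/2$, goes to $*$. Set $\beta=\sigma/(2B)$. Then $\beta\to0$ as $w\to\infty$, and $\ln(1/\beta)\le\ln N\le K$ for large $w$.

*The model is deniable.* Fix $\mu$. We have $P_\mu\ge b$ on $V$ and $P_\mu(*)\ge1/2$. So only an output equal to its own seed can fail Definition 1. Let $Z=\{x\in V:\sigma>KP_\mu(x)\}$. The failure probability is $\sigma\mu(Z)$.

Every $x\in Z$ satisfies
$$
\mu(x)<1/K\qquad\text{and}\qquad\sum_{x'\in V}\mu(x')G(x',x)<K^{-1/2}. \tag{10}
$$
The first inequality uses $P_\mu(x)\ge\sigma\mu(x)$. The second uses $p_{x'}(x)\ge Kb\,G(x',x)$.

Suppose $\mu(Z)>1/(2B)$. Then $\mu$ conditioned on $Z$ has all atoms below $2B/K=1/(50w)$. It is therefore a mixture of uniform distributions on sets of size $50w$. By (i), $G$ has mean at least $1/4$ on two independent draws from it. Averaging (10) over this distribution gives $\mu(Z)/4<K^{-1/2}$, which is false for large $w$. Hence $r(K)\le\beta$.

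*The model is hard to reproduce.* Suppose $F$ has error $\alpha\le B\beta=\sigma/2$, with $n\delta\le\beta^2$, and that $n$ violates the claimed bound. Then $\varepsilon n\le(w/8)\ln K$.

Draw $(x_1,\dots,x_w)$ uniformly among tuples of distinct elements of $V$ with $G(x_i,x_j)=0$ for all $i\ne j$. Such tuples exist by (ii). Let $\nu$ be uniform on the tuple, and let $\nu_i$ be obtained by replacing $x_i$ with $0$. Since $P_\nu(\{x_1,\dots,x_w\})\ge\sigma$, accuracy gives
$$
\sum_i\Pr\{F(\nu^n)=x_i\}\ge\sigma/2 .
$$

Given the other coordinates, $\nu_i$ is fixed and $x_i$ is uniform over at least $4^w$ values. Each of these values has probability exactly $b$ under $P_{\nu_i}$. By accuracy, the average of $\Pr\{F(\nu_i^n)=x_i\}$ is at most $b+\alpha4^{-w}$.

Apply Lemma 2 with $t=1/w$, noting that $e^{2\varepsilon n/w}\le K^{1/4}$. Averaging and summing over $i$ gives
$$
\frac\sigma2\le K^{1/4}\big(wb+w\alpha4^{-w}+n\delta\big)\le\sigma K^{1/4}\big(K^{-1/2}+w4^{-w}+\sigma\big).
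$$
The right side is $o(\sigma)$ as $w\to\infty$, a contradiction. ∎

## Appendix F. Proof: The Index of Three Models

In this section, we prove Proposition 1.

(a) A seed fails exactly when its class has mass below $1/K$. For $K\ge v$, at most $v-1$ classes can have this property, so $r(K)=(v-1)/K$. For $K<v$, monotonicity gives $r(K)\ge1/2$. Thus $m\,r(K)\le\alpha$ holds exactly when $K\ge m(v-1)/\alpha$. At such $K$, we have $m\,h(K)\le2m/K\le1$.

(b) We have $r(K)=0$ once $K$ exceeds the largest likelihood ratio between two seeds. A Taylor expansion gives $h(K)=(1+o(1))\chi^2/(4K^2)$ as $K\to\infty$. Solve $m\,h(K)\le1$.

(c) The output law $q_0$ of a capacity-achieving input has the following property: the relative entropy of every row of the channel with respect to $q_0$ is at most $\mathsf C$ [15, Theorem 4.5.1]. Let $q=q_0^{\otimes d}$. For every seed $x$, the variable $\ln(p_x(y)/q(y))$ with $y\sim p_x$ has mean at most $d\mathsf C$ and variance $O(d)$.

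For every $\mu$, the event $P_\mu(y)<\frac{\alpha}{2m}q(y)$ has probability at most $\alpha/(2m)$ under $P_\mu$. Chebyshev's inequality now gives $r(K)\le\alpha/m$ for some $K\ge2m$ with $\ln K\le d\mathsf C+O(\sqrt d)$. This $K$ also satisfies $m\,h(K)\le1$.

Conversely, let $\mu$ be the $d$-fold product of a capacity-achieving input. Then $\ln(p_x(y)/P_\mu(y))$ has mean $d\mathsf C$ and variance $O(d)$. By Chebyshev's inequality, $r(K)>\alpha$ whenever $\ln K\le d\mathsf C-c\sqrt d$, for a constant $c$ that depends only on the channel and on $\alpha$. ∎
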